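\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\bg}{\bar\gamma}
\newcommand{\bu}{\bar u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Fast Margin Maximization via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ji, Srebro, and Telgarsky that normalized gradient descent with momentum approaches the maximum margin at rate $\cO(\log(t)/t^2)$, and estimates the squared maximum margin to within $\cO(1/t^2)$. Both statements follow from the monotonicity of one potential, whose change in a step is bounded by adding two elementary inequalities. The proof needs no mirror descent, convex conjugates, strong duality, or regret bounds. It also removes the factor $\log(t)$ while keeping the original algorithm and its parameters.
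\end{abstract}

\section{Introduction}

When a linear classifier is trained on separable data with the exponential loss, the risk $\cR$ has no minimizer and the iterates of gradient descent diverge. Their direction nevertheless converges to the one with the largest margin \citep{soudry}. The speed of this \emph{implicit bias} depends on the method: after $t$ steps, the margin gap is $\cO(1/\log(t))$ for gradient descent, and $\cO(1/t)$ if each gradient is divided by the risk \citep{jt}.

\citet{jst} obtained a much faster rate by adding momentum:
\[
  g_t=\frac{t}{t+1}\left(g_{t-1}+\frac{\nabla\cR(w_t)}{\cR(w_t)}\right),
  \qquad
  w_{t+1}=w_t-g_t-\frac{\nabla\cR(w_t)}{\cR(w_t)}.
\]
Their main theorem has two parts. On separable data, the margin of $w_t$ is within $\cO(\log(t)/t^2)$ of the maximum margin $\bg$. On any data, $4\|g_t\|^2/t^2$ is within $\cO(1/t^2)$ of $\bg^2$.

\paragraph{Contributions.}
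We prove both parts at once. Writing $\gamma(w_t)$ for the margin of $w_t$ and $n$ for the number of examples, we show that
\begin{equation}\label{eq:master}
  \|w_t\|\bigl(\bg-\gamma(w_t)\bigr)
  +\frac{(t+1)^2}{8}\left(\frac{4\|g_t\|^2}{t^2}-\bg^2\right)\le\ln(n).
\end{equation}
Both summands are nonnegative, so each is at most $\ln(n)$. For the second summand, this is exactly the second part of the theorem. For the first, the growth of $\|w_t\|$ gives the margin rate, with no factor $\log(t)$.

The proof of \eqref{eq:master} works directly with the iterates above. Its only analytic input is that the Hessian of $\ln\cR$ lies between $0$ and $I$. Sections~\ref{sec:notation} and~\ref{sec:main} contain the whole argument. Section~\ref{sec:other} carries it over to the logistic and multiclass losses, and Section~\ref{sec:open} lists open problems.

\subsection{Related Work}

The proof of \citet{jst} identifies the method with accelerated mirror descent on a dual problem over the simplex. It establishes the dual rate, refines that analysis into a bound on the smoothed margin, and compares this bound with two different expansions of $w_t$, each of which accounts for $\bg/2$. Summing the dual errors along the way produces the factor $\log(t)$. We retain three of their observations, all reproved below: ln-sum-exp controls the margin, $2g_t/t$ is an average of gradients, and $\|w_t\|$ can be bounded below by projecting onto the best classifier. Our Lemma~\ref{lem:step} plays the role of their one-step estimate on the smoothed margin, and its momentum-free case appears in the work of \citet{jt}.

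The simplest later analysis that we know of is by \citet{whga}; it was extended to other geometries by \citet{whgma}. It rewrites the iteration as the play of two online learners in a regularized game, bounds the regret of each, and converts the total regret into a margin bound. This already gives the rate $\cO(1/t^2)$, but for a different iteration, in which the step size $1$ is replaced by $(t+1)/(2t+4)$. The proof here needs none of those three stages, and covers both parts of the theorem with the original step size.

The closest precedent for our potential is the excessive gap condition of \citet{gap}, as applied to smoothed perceptrons by \citet{sp} and \citet{rp}. After rescaling, and in the notation of Section~\ref{sec:notation}, those algorithms maintain $w\in\R^d$, $m\in K$, and $\mu>0$ with
\[
  f(w)+\frac{\mu}{2}\|w\|^2+\frac{1}{2\mu}\|m\|^2\le\ln(n).
\]
Our potential has this form with $\mu=4/(t+1)^2$, except that $\mu\|w\|^2/2$ is replaced by its lower bound $\bg\|w\|-\bg^2/(2\mu)$. For general smooth convex functions that are unbounded below, \citet{sakabe} shows that the rescaled increments of Nesterov's method approach the minimum-norm point of the closure of the gradient set, which is an analogue of the second part of the theorem.

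The individual tools are classical. Lemma~\ref{lem:step} is the cocoercivity inequality for smooth convex functions \citep[Theorem~2.1.5]{nesterov} with a square completed, and we include its usual proof. Adding a squared velocity to the objective is the familiar energy argument for momentum methods; \citet{bansal} survey potential proofs more broadly.

\section{Notation}\label{sec:notation}

All norms are Euclidean. We are given examples $(x_i,y_i)_{i=1}^n$ with $x_i\in\R^d$, $\|x_i\|\le1$, and $y_i\in\{-1,+1\}$. Put $z_i:=-y_ix_i$, and let $K$ be the convex hull of $z_1,\dots,z_n$. The margin and the maximum margin are
\[
  \gamma(w):=\frac{-\max_i\ip{w}{z_i}}{\|w\|}\quad(w\ne0),
  \qquad \gamma(0):=0,
  \qquad \bg:=\max_{\|w\|\le1}\gamma(w)\ge0.
\]
The data is \emph{separable} if $\bg>0$. In that case let $\bu$ be a unit vector with margin $\bg$, and otherwise let $\bu:=0$. Either way $\ip{-z_i}{\bu}\ge\bg$ for every $i$, so averaging and Cauchy--Schwarz give
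\begin{equation}\label{eq:hull}
  \|z\|\ge\ip{-z}{\bu}\ge\bg\qquad\text{for all }z\in K.
\end{equation}

The empirical risk is $\cR(w):=\frac1n\sum_i\exp\ip{w}{z_i}$, and we work with $f(w):=\ln(n\cR(w))$. Then $f(0)=\ln(n)$, and for all $w$,
\begin{equation}\label{eq:soft}
  f(w)\ge\max_i\ip{w}{z_i}=-\gamma(w)\|w\|.
\end{equation}
If an index $i$ is drawn with probability proportional to $\exp\ip{w}{z_i}$, then $z_i$ has mean $\nabla f(w)=\nabla\cR(w)/\cR(w)$ and covariance $\nabla^2f(w)$. Hence $\nabla f(w)\in K$, and $0\preceq\nabla^2f(w)\preceq I$ because $\|z_i\|\le1$. By Taylor's theorem, for all $v$ and $w$,
\begin{equation}\label{eq:taylor}
  0\le f(v)-f(w)-\ip{\nabla f(w)}{v-w}\le\tfrac12\|v-w\|^2.
\end{equation}

\section{Analysis of Algorithm~\ref{alg:main}}\label{sec:main}

\begin{algorithm}[ht]
\caption{\citep{jst}}\label{alg:main}
\begin{algorithmic}
  \STATE \textbf{Input:} step sizes $(\theta_t)_{t\ge0}$ and momentum factors $(\beta_t)_{t\ge0}$.
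  \STATE \textbf{Initialize:} $w_0=g_{-1}=0$.
  \FOR{$t=0,1,2,\dots$}
    \STATE $a_t\gets\nabla f(w_t)$.
    \STATE $g_t\gets\beta_t(g_{t-1}+a_t)$.
    \STATE $w_{t+1}\gets w_t-\theta_t(g_t+a_t)$.
  \ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} restates the method, with $a_t$ standing for the vector that \citet{jst} write as $Z^\top q_t$. We prove the following guarantee.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with $\theta_t=1$ and $\beta_t=t/(t+1)$. For every $t\ge1$, the following hold.
\begin{enumerate}
  \item On separable data,
  \[
    \gamma(w_t)\ge\bg-\frac{4\ln(n)}{\bg\,t(t+3)}.
  \]
  \item On arbitrary data,
  \[
    \frac{4\|g_t\|^2}{t^2}-\frac{8\ln(n)}{(t+1)^2}\le\bg^2\le\frac{4\|g_t\|^2}{t^2}.
  \]
\end{enumerate}
\end{theorem}

This contains Theorem~3.1 of \citet{jst}. The second parts are identical. In the first part, $t(t+3)\ge(t+1)^2$ gives
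\[
  \frac{4\ln(n)}{\bg\,t(t+3)}\le\frac{4\bigl(1+\ln(n)\bigr)\bigl(1+2\ln(t+1)\bigr)}{\bg(t+1)^2},
\]
and the right side is their error term.

Section~\ref{sec:step} bounds the change of $f$ in one step, Section~\ref{sec:potential} turns this bound into a nonincreasing potential, and Section~\ref{sec:margin} reads off the theorem.

\subsection{One Step, With or Without Momentum}\label{sec:step}

The first lemma does not depend on how $g_t$ is chosen.

\begin{lemma}\label{lem:step}
If $\theta_t=1$, then
\[
  f(w_{t+1})-f(w_t)\le-\tfrac12\|a_t\|^2+\tfrac12\|g_t\|^2-\tfrac12\|g_t+a_{t+1}\|^2.
\]
\end{lemma}

\begin{proof}
Let $v:=w_t+(a_{t+1}-a_t)=w_{t+1}+(g_t+a_{t+1})$. The upper bound in \eqref{eq:taylor} at $w_t$ and the lower bound at $w_{t+1}$ give
\begin{align*}
  f(v)&\le f(w_t)+\ip{a_t}{a_{t+1}-a_t}+\tfrac12\|a_{t+1}-a_t\|^2\\
      &=f(w_t)+\tfrac12\|a_{t+1}\|^2-\tfrac12\|a_t\|^2,\\[2pt]
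  f(v)&\ge f(w_{t+1})+\ip{a_{t+1}}{g_t+a_{t+1}}\\
      &=f(w_{t+1})+\tfrac12\|a_{t+1}\|^2+\tfrac12\|g_t+a_{t+1}\|^2-\tfrac12\|g_t\|^2.
\end{align*}
Comparing the two bounds proves the claim.
\end{proof}

To motivate the next step, suppose there is no momentum, so that $g_t=0$. Then $f$ drops by at least $(\|a_t\|^2+\bg^2)/2$, by Lemma~\ref{lem:step} and \eqref{eq:hull}. Meanwhile $\bg\|w_t\|$ grows by at most $\bg\|a_t\|$, which is no larger. Thus $f(w_t)+\bg\|w_t\|$ never exceeds $\ln(n)$, and by \eqref{eq:soft} the margin gap is at most $\ln(n)/\|w_t\|$. With momentum, one more term is needed to absorb the last two squares in Lemma~\ref{lem:step}.

\subsection{A Nonincreasing Potential}\label{sec:potential}

For the rest of this section, $\theta_t=1$ and $\beta_t=t/(t+1)$. Then $g_0=0$ and $(t+1)g_t=tg_{t-1}+ta_t$. Telescoping shows that for $t\ge1$,
\begin{equation}\label{eq:avg}
  \frac{2g_t}{t}=\sum_{j=1}^t\frac{2j}{t(t+1)}\,a_j\in K,
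\end{equation}
since the weights sum to one. Let $r_t:=2\|g_t\|/t$ for $t\ge1$, and let $r_0:=\bg$. By \eqref{eq:hull}, \eqref{eq:avg}, and the update for $g_{t+1}$, for all $t\ge0$,
\begin{equation}\label{eq:r}
  r_t\ge\bg,\qquad \|g_t\|=\frac t2\,r_t,\qquad \|g_t+a_{t+1}\|=\frac{t+2}{2}\,r_{t+1}.
\end{equation}

\begin{lemma}\label{lem:potential}
The potential
\[
  \Phi_t:=f(w_t)+\bg\|w_t\|+\frac{(t+1)^2}{8}\bigl(r_t^2-\bg^2\bigr)
\]
is nonincreasing in $t\ge0$. In particular, $\Phi_t\le\Phi_0=\ln(n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step} and \eqref{eq:r},
\[
  f(w_{t+1})-f(w_t)\le-\frac12\|a_t\|^2+\frac{t^2}{8}r_t^2-\frac{(t+2)^2}{8}r_{t+1}^2.
\]
By the triangle inequality and $\bg s\le(s^2+\bg^2)/2$,
\[
  \bg\|w_{t+1}\|-\bg\|w_t\|\le\bg\|a_t\|+\frac t2\,\bg r_t
  \le\frac12\|a_t\|^2+\frac{2t}{8}r_t^2+\frac{2t+4}{8}\bg^2.
\]
The last term of the potential changes by exactly
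\[
  \frac{(t+2)^2}{8}r_{t+1}^2-\frac{(t+1)^2}{8}r_t^2-\frac{2t+3}{8}\bg^2.
\]
Adding the three displays gives $\Phi_{t+1}-\Phi_t\le(\bg^2-r_t^2)/8\le0$.
\end{proof}

\subsection{Margin Analysis}\label{sec:margin}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:soft} and Lemma~\ref{lem:potential},
\[
  \|w_t\|\bigl(\bg-\gamma(w_t)\bigr)+\frac{(t+1)^2}{8}\bigl(r_t^2-\bg^2\bigr)\le\Phi_t\le\ln(n),
\]
which is \eqref{eq:master}. Since $\gamma(w_t)\le\bg\le r_t$, each summand lies in $[0,\ln(n)]$. For the second summand, this is part~2. Next, by \eqref{eq:hull} and \eqref{eq:avg},
\[
  \|w_t\|\ge\ip{w_t}{\bu}=\sum_{j=0}^{t-1}\ip{-a_j-g_j}{\bu}
  \ge\sum_{j=0}^{t-1}\Bigl(1+\frac j2\Bigr)\bg=\frac{\bg\,t(t+3)}{4}.
\]
If $\bg>0$, then dividing the bound on the first summand by $\|w_t\|$ gives part~1.
\end{proof}

\section{Extensions to Other Losses}\label{sec:other}

\citet{jst} also treat the logistic loss and multiclass prediction. Both extensions follow from the argument above.

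\subsection{Binary Classification}

Let $\ell(s):=\ln(1+e^s)$ be the logistic loss, and write $z_S:=\sum_{i\in S}z_i$. The logistic version of the method replaces $f$ by
\[
  h(w):=\ell^{-1}\Bigl(\sum_{i=1}^n\ell(\ip{w}{z_i})\Bigr)
  =\ln\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}\exp\ip{w}{z_S},
\]
where the second form comes from expanding $\prod_i(1+e^{\ip{w}{z_i}})-1$.

\begin{corollary}
If Algorithm~\ref{alg:main} is run on $h$ with $\theta_t=1/n$ and $\beta_t=t/(t+1)$, then both bounds of Theorem~\ref{thm:main} hold with $n^2\ln(2)$ in place of $\ln(n)$.
\end{corollary}

\begin{proof}
With $f(0)$ in place of $\ln(n)$, Section~\ref{sec:main} uses only three properties of $f$: inequality \eqref{eq:soft}, inequality \eqref{eq:taylor}, and $\ip{-\nabla f}{\bu}\ge\bg$. Indeed, the last one gives the inequalities in \eqref{eq:hull} for all averages of gradients.

The singletons in the sum show that $h$ satisfies \eqref{eq:soft}. Since $\nabla h$ is an average of vectors $z_S$ with $S\ne\emptyset$, we also have $\ip{-\nabla h}{\bu}\ge\bg$. For the Hessian, let $S$ contain each $i$ independently with probability $p_i:=\ell'(\ip{w}{z_i})$, so that $P:=\Pr[S\ne\emptyset]\ge\max_ip_i$. For a unit vector $u$, the law of total variance gives
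\[
  0\le u^\top\nabla^2h(w)u=\Var\bigl(\ip{u}{z_S}\mid S\ne\emptyset\bigr)
  \le\frac{\Var\ip{u}{z_S}}{P}\le\frac{\sum_ip_i}{P}\le n,
\]
which recovers the smoothness constant of \citet{jt}.

Therefore $\tilde f(w):=nh(w/n)$ has all three properties, and $\tilde f(0)\le n^2\ln(2)$. The iterates of Algorithm~\ref{alg:main} on $\tilde f$ with unit steps are $(nw_t,g_t)$, and $\gamma(nw_t)=\gamma(w_t)$.
\end{proof}

\subsection{Multiclass Classification}

Suppose there are $N$ inputs with $\|x_i\|\le1$ and labels $c_i\in\{1,\dots,k\}$. A nonzero matrix $U\in\R^{d\times k}$ has margin
\[
  \gamma_{\mathrm m}(U):=\frac{\min_i\min_{j\ne c_i}x_i^\top U(e_{c_i}-e_j)}{\|U\|_{\mathrm F}},
\]
and we assume that the largest such margin $\bg_{\mathrm m}$ is positive. Following the reduction of \citet{jst}, take as the points $z$ the $n=N(k-1)$ matrices $x_i(e_j-e_{c_i})^\top/\sqrt2$ with $j\ne c_i$. Under the Frobenius inner product they have norm at most one, and $\gamma(U)=\gamma_{\mathrm m}(U)/\sqrt2$. Theorem~\ref{thm:main} therefore shows that the resulting iterates $U_t$ satisfy
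\[
  \gamma_{\mathrm m}(U_t)\ge\bg_{\mathrm m}-\frac{8\ln(n)}{\bg_{\mathrm m}\,t(t+3)}
  \qquad\text{for all }t\ge1.
\]
This implies their multiclass bound, because $1+2\ln(t+1)\ge2$.

\section{Concluding Remarks and Open Problems}\label{sec:open}

The proof gives a simple account of the speedup. Normalized gradient descent and its momentum version obey the same bound $\bg-\gamma(w_t)\le\ln(n)/\|w_t\|$. On separable data, momentum makes $\|w_t\|$ grow quadratically instead of linearly.

\citet{jst} also propose a stochastic method that replaces $a_t$ by one sampled example, and they ask for an analysis of it with momentum. We do not address that method. Lemma~\ref{lem:step} relies on exact gradients at two consecutive iterates, and it is unclear whether a variant of $\Phi_t$ can absorb the sampling error. A second question is whether a varying step size lets the same potential give a logarithmic dependence on $n$ for the logistic loss.

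\begin{thebibliography}{99}

\bibitem[Bansal and Gupta(2019)]{bansal}
N.~Bansal and A.~Gupta.
Potential-function proofs for gradient methods.
\emph{Theory of Computing}, 15(4):1--32, 2019. arXiv:1712.04581.

\bibitem[Ji et~al.(2021)]{jst}
Z.~Ji, N.~Srebro, and M.~Telgarsky.
Fast margin maximization via dual acceleration.
In \emph{ICML}, PMLR 139:4860--4869, 2021. arXiv:2107.00595.

\bibitem[Ji and Telgarsky(2021)]{jt}
Z.~Ji and M.~Telgarsky.
Characterizing the implicit bias via a primal-dual analysis.
In \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem[Nesterov(2005)]{gap}
Y.~Nesterov.
Excessive gap technique in nonsmooth convex minimization.
\emph{SIAM Journal on Optimization}, 16(1):235--249, 2005.

\bibitem[Ramdas and Pe\~na(2014)]{rp}
A.~Ramdas and J.~Pe\~na.
Margins, kernels and non-linear smoothed perceptrons.
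In \emph{ICML}, 2014. arXiv:1505.04123.

\bibitem[Sakabe(2026)]{sakabe}
K.~Sakabe.
Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space.
arXiv:2602.08618, 2026.

\bibitem[Soheili and Pe\~na(2012)]{sp}
N.~Soheili and J.~Pe\~na.
A smooth perceptron algorithm.
\emph{SIAM Journal on Optimization}, 22(2):728--737, 2012.

\bibitem[Soudry et~al.(2018)]{soudry}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[Wang et~al.(2022)]{whga}
G.~Wang, R.~Hanashiro, E.~Guha, and J.~Abernethy.
On accelerated perceptrons and beyond.
arXiv:2210.09371, 2022.

\bibitem[Wang et~al.(2023)]{whgma}
G.~Wang, Z.~Hu, C.~Gentile, V.~Muthukumar, and J.~Abernethy.
Faster margin maximization rates for generic and adversarially robust optimization methods.
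arXiv:2305.17544, 2023.

\end{thebibliography}

\end{document}
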